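\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\g}{\bm{g}}
\newcommand{\bb}{\bm{b}}
\newcommand{\y}{\bm{y}}
\newcommand{\p}{\bm{p}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^n}

\begin{document}
\title{\bf On the Convergence of Private Federated Averaging with Clipping:
A Short Proof without Client Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Differentially private federated averaging is hard to analyze on non-Lipschitz
objectives, because clipping and local steps both bias the update. Das, Hashemi,
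Sanghavi and Dhillon obtained a convergence guarantee for smooth convex
objectives by analyzing clipped and unclipped updates with two different
arguments. We give a short proof of their theorem, with the same hypotheses and
slightly better constants, from a single lemma. The proof never estimates how far
a client drifts from the server. It uses instead that a gradient step can remove
only a limited fraction of a client's suboptimality, and that progress towards
the optimum is a concave function of the update. It also accounts for the random
number of participating clients, which the original proof treats as fixed.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server and $n$ clients cooperate to minimize
\[
    f(\w) := \avg f_i(\w), \qquad \w \in \mathbb{R}^d,
\]
where only client $i$ can evaluate $f_i$. A round of \texttt{FedAvg}
\cite{mcmahan} consists of several gradient steps at each selected client,
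followed by averaging. To obtain differential privacy (DP), \texttt{DP-FedAvg}
\cite{geyer} clips each client's update and adds Gaussian noise, as DP-SGD
\cite{abadi} does with per-sample gradients.

If gradients are bounded, one can choose a threshold at which nothing is clipped.
Das, Hashemi, Sanghavi and Dhillon \cite{das} dispensed with this assumption.
Their main result \cite[Theorem 2]{das} applies to smooth convex $f_i$ and to
every threshold above a level set by the heterogeneity of the clients. Its proof
has two branches. For a clipped update, it combines a polarization identity with
a lemma on the distance to the optimum. For an unclipped update, it splits an
inner product along the local trajectory and compares each local gradient with
the initial one. The resulting errors are controlled by a second lemma, on
\textit{client drift} (the distance from the local iterates to the server's
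iterate), which in turn rests on a descent estimate.

We show that the second branch can be dispensed with. If $h$ is a client's
suboptimality, then after a gradient step of size $\eta$ on a convex $L$-smooth
function it is still \textit{at least} $(1-2\eta L)h$. Each local step reduces the
squared distance to the optimum in proportion to the current suboptimality, up to
a heterogeneity term. So this scalar inequality bounds the progress of the whole
local run from below, in terms of the suboptimality at the server's iterate.

\medskip
\noindent The \textbf{contributions} of this note are as follows.

\smallskip
\noindent\textbf{(a)} We prove the main theorem of \cite{das}
(Theorem~\ref{thm-short} below) from one lemma and two standard facts, with
\textit{no drift bound and no descent estimate}. The proof gives a slightly
stronger inequality (Theorem~\ref{thm-full}).

\smallskip
\noindent\textbf{(b)} The algorithm in \cite{das} selects clients independently,
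whereas its analysis uses an inequality that requires a fixed number of clients.
Our proof of Theorem~\ref{thm-short} covers \textit{both sampling schemes}, with
no loss in the constants.

\section{Preliminaries}
Throughout, each $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex and $L$-smooth, i.e.,
$\nabla f_i$ is $L$-Lipschitz. As in \cite{das}, the minima of $f$ and of the
$f_i$ are attained.

\begin{definition}[\textbf{Heterogeneity}]
Fix any minimizer $\w^*$ of $f$. Put $f_i^* := \min f_i$ and
$\Delta_i^* := f_i(\w^*) - f_i^* \ge 0$.
\end{definition}

\begin{definition}[\textbf{Noise Level}]
\label{def-noise}
For privacy parameters $\varepsilon>0$ and $\delta\in(0,1)$, $K$ rounds and
clipping threshold $C>0$, put
\[
    \rho := \frac{\sqrt{q d \log(1/\delta)}}{n\varepsilon},
    \qquad \sigma^2 := \frac{K C^2 \rho^2}{d}.
\]
\end{definition}
\noindent This is the calibration of \cite{das}, in which $q>0$ is the absolute
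constant from the moments accountant \cite{abadi}. Our subject is convergence
only, and the value of $q$ plays no role.

\begin{definition}[\textbf{Client Sampling}]
\label{def-sampling}
Let $r\in[n]$. Under \emph{independent sampling}, each client is selected with
probability $r/n$ independently of the others, and we put
$\kappa := \frac1r-\frac1n$. Under \emph{fixed-size sampling}, a uniformly random
set of $r$ clients is selected, and we put $\kappa := 0$.
\end{definition}

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $[n]$ for
$\{1,\dots,n\}$ and $\one(\cdot)$ for an indicator. The number of local steps is
$E$, and $\hat C := C/E$. The local and global learning rates both equal $\eta$,
and
\[
    t := 2\eta L E .
\]

\section{Related Work}
\textbf{Private optimization with clipping:} Clipped \texttt{FedAvg} on nonconvex
objectives is studied in \cite{zhang22,li24}, and \cite{shulgin} gives guarantees
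for a different private federated method with local steps and partial
participation. For convex problems without local steps, \cite{das23,khah} analyze
general clipping thresholds. These results concern other settings, and the only
earlier proof of Theorem~\ref{thm-short} that we know is the one in \cite{das}.
From that proof we keep the potential $\|\w_k-\w^*\|^2$ and the way the lower
bound on the threshold absorbs $\Delta_i^*$.

\medskip
\noindent\textbf{Analyses of local steps:} Drift bounds are the customary tool for
heterogeneous clients \cite{scaffold,khaled}. Summing the decrease of the distance
to $\w^*$ along each local run is also a known device. It appears in
\cite{zhangli,qin} when the clients share a minimizer (see also
\cite[Lemma 1]{fedexp}), and in \cite[Lemma 1]{das}, where it serves only the
clipped updates. What we add is the elementary lower bound on the local
suboptimalities, which makes the same sum serve the unclipped updates too. Two
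further ingredients are borrowed. Our concavity step is the usual argument for
relaxations of quasi-nonexpansive maps \cite{bc}, and centering at the gradients
$\nabla f_i(\w^*)$ is familiar from variance reduction \cite{svrg}.

\section{Convergence of \texttt{DP-FedAvg} with Clipped Updates}
Algorithm~\ref{alg} is the method analyzed in \cite{das}. The vectors
$\uu_k^{(i)}$ and $\g_k^{(i)}$ are functions of $\w_k$, so they are defined for
every client, selected or not. All random draws are independent.

\begin{algorithm}[ht]
\caption{\texttt{DP-FedAvg} with clipping}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\w_0$, positive integers $K$, $E$, $r$, and $\eta, C>0$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw a set $\mathcal{S}_k$ of clients as in Definition~\ref{def-sampling}.
\FOR{$i\in\mathcal{S}_k$}
\STATE From $\w_{k,0}^{(i)}=\w_k$, compute
$\w_{k,\tau+1}^{(i)}=\w_{k,\tau}^{(i)}-\eta\nabla f_i(\w_{k,\tau}^{(i)})$ for
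$0\le\tau<E$.
\STATE Put $\uu_k^{(i)}=(\w_k-\w_{k,E}^{(i)})/\eta$ and
$\g_k^{(i)}=C\uu_k^{(i)}/\max(C,\|\uu_k^{(i)}\|)$.
\STATE Draw $\bm{\zeta}_k^{(i)}\sim\mathcal{N}(\bm{0},r\sigma^2\mathbf{I}_d)$, with
$\sigma^2$ as in Definition~\ref{def-noise}.
\ENDFOR
\STATE Put $\w_{k+1}=\w_k-\frac{\eta}{r}\sum_{i\in\mathcal{S}_k}
(\g_k^{(i)}+\bm{\zeta}_k^{(i)})$.
\ENDFOR
\STATE \textbf{Output:} $\w_{\tilde k}$, with $\tilde k$ uniform on
$\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

Here is the theorem in its original form. Appendix~\ref{app-proof} states and
proves a stronger version, using the lemma and facts of Appendix~\ref{app-lemma}.

\begin{theorem}[\textbf{Convergence with Clipping: Convex Case}
{\cite[Theorem 2]{das}}]
\label{thm-short}
Let $\gamma>0$ and $\alpha\ge1$, and run Algorithm~\ref{alg} with
\[
    \hat C\ge 4\sqrt{L\max_{j\in[n]}\Delta_j^*},\qquad
    \eta=\frac{\rho}{2\alpha L},\qquad
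    K=\frac{2\alpha\gamma}{\hat C E\rho^2},\qquad
    E\le\frac{\alpha}{2\rho}.
\]
Then, under either sampling scheme,
\begin{multline*}
    \mathbb{E}\Bigg[\avg\Bigg(\one(\|\uu_{\tilde k}^{(i)}\|\le C)
    \Big(2-\frac{\rho E}{\alpha}-\frac{\rho^2E^2}{\alpha^2}\Big)
    \big(f_i(\w_{\tilde k})-f_i(\w^*)\big)
    +\one(\|\uu_{\tilde k}^{(i)}\|>C)
    \frac{3\hat C\|\uu_{\tilde k}^{(i)}\|}{8LE}\Bigg)\Bigg]
    \\
    \le \underbrace{\hat C\Big(\frac{L\|\w_0-\w^*\|^2}{\gamma}
    +\frac{\gamma}{L}\Big)\rho}_{=:\,\mathrm{A}}
    +\frac{3E\rho}{2\alpha}\,
    \mathbb{E}\Bigg[\avg\one(\|\uu_{\tilde k}^{(i)}\|\le C)\Delta_i^*\Bigg].
\end{multline*}
\end{theorem}

\noindent The new proof has three consequences.

\medskip
\noindent\textbf{(a) Better constants:} Here $t=\rho E/\alpha\le\frac12$.
Theorem~\ref{thm-full} has $2-t$ in place of $2-t-t^2$ on the left, and $t$ in
place of $\frac32t$ on the right. The terms that disappear are those contributed
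by the drift bound in \cite{das}. For example, if no update is ever clipped and
$\bar\Delta:=\avg\Delta_i^*$, we get
$\mathbb{E}[f(\w_{\tilde k})]-f(\w^*)\le\frac23(\mathrm{A}+t\bar\Delta)$ instead
of $\frac45(\mathrm{A}+\frac32t\bar\Delta)$.

\medskip
\noindent\textbf{(b) Effect of a random number of clients:} The proof in
\cite{das} bounds $\mathbb{E}\|\frac1r\sum_{i\in\mathcal{S}_k}\g_k^{(i)}\|^2$ by
$\avg\|\g_k^{(i)}\|^2$. This is Jensen's inequality when $|\mathcal{S}_k|=r$. It
can fail under independent sampling: if all the updates equal $\g$, the left side
is $(1+\kappa)\|\g\|^2$. We cancel the excess with a nonnegative remainder term in
Lemma~\ref{lem}. That is the remainder's only purpose, and for fixed-size sampling
it can be dropped throughout.

\medskip
\noindent\textbf{(c) Convergence without smoothness:} Once the remainder is
dropped, the proof uses only convexity and the bound
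$\|\nabla f_i\|^2\le2L(f_i-f_i^*)$. So under fixed-size sampling the theorem also
holds for nondifferentiable convex functions whose subgradients obey this bound,
such as $f_i(\w)=\frac L2\|\w-\bm{a}_i\|_\infty^2$. Such functions are studied in
\cite{grimmer,goujaud}. The gradient comparison in the original proof is not
available for them.

\section{Conclusion}
One estimate of a client's progress towards the optimum suffices for the convex
convergence guarantee of \texttt{DP-FedAvg}, whether or not the update is clipped.
Our treatment of clipping relies on the update being scaled by a factor of at most
one. It would be interesting to find a similar drift-free argument for the
normalized variant in \cite{das}, which also scales small updates up.

\clearpage
\appendix
\begin{center}
    \textbf{\Large Appendix}
\end{center}

\section{Full Version of Theorem~\ref{thm-short} and its Proof}
\label{app-proof}
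For round $k$ and client $i$, define
\begin{equation}
    \label{eq-phi}
    \Phi_k^{(i)} :=
    \begin{cases}
        (2-t)\big(f_i(\w_k)-f_i(\w^*)\big)-t\Delta_i^*
        & \text{if } \|\uu_k^{(i)}\|\le C,\\[1mm]
        \dfrac{3\hat C\|\uu_k^{(i)}\|}{8LE}
        & \text{if } \|\uu_k^{(i)}\|> C.
    \end{cases}
\end{equation}

\begin{theorem}[\textbf{Full version of Theorem~\ref{thm-short}}]
\label{thm-full}
Let $\hat C\ge4\sqrt{L\max_j\Delta_j^*}$, $\eta L\le\frac12$ and
$\kappa\eta LE\le1$. Then, for every $K\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}
    \label{eq-full}
    \mathbb{E}\Bigg[\avg\Phi_{\tilde k}^{(i)}\Bigg]
    \le\frac{\|\w_0-\w^*\|^2}{\eta EK}+\eta EK\hat C^2\rho^2 .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm-full}}
\begin{proof}
Condition on $\w_k$, and write $\uu_i,\g_i,\Phi_i$ for
$\uu_k^{(i)},\g_k^{(i)},\Phi_k^{(i)}$. Put $\bar\g:=\avg\g_i$ and
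$\bb_i:=E\nabla f_i(\w^*)$, so that $\sum_i\bb_i=\bm{0}$. The \textit{progress} of
an update $\bm{z}$ is
\begin{equation}
    \label{eq-P}
    P(\bm{z}):=\frac{\|\w_k-\w^*\|^2-\|\w_k-\eta\bm{z}-\w^*\|^2}{\eta E}.
\end{equation}
Lemma~\ref{lem}, proved in Appendix~\ref{app-lemma}, states that
\begin{equation}
    \label{eq-lem}
    P(\uu_i)\ge
    \underbrace{\max\Big\{(2-t)\big(f_i(\w_k)-f_i^*\big),\
    \frac{\|\uu_i\|^2}{2LE^2}\Big\}-2\Delta_i^*}_{=:\,M_i}
    +\frac{\|\uu_i-\bb_i\|^2}{LE^2}.
\end{equation}

\noindent\textbf{Clipping.} Write $\g_i=s_i\uu_i$, where
$s_i=C/\max(C,\|\uu_i\|)\in(0,1]$. Then $s_iM_i\ge\Phi_i$. For $s_i=1$, this is
the first entry of the maximum. For $s_i<1$, we have
$2\Delta_i^*\le\frac{C^2}{8LE^2}\le\frac{\|\uu_i\|^2}{8LE^2}$, so the second entry
gives $s_iM_i\ge\frac{C}{\|\uu_i\|}\cdot\frac{3\|\uu_i\|^2}{8LE^2}=\Phi_i$. As for
the remainder,
\[
    s_i\|\uu_i-\bb_i\|^2-\|\g_i-\bb_i\|^2
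    =(1-s_i)\big(s_i\|\uu_i\|^2-\|\bb_i\|^2\big)\ge0,
\]
because $s_i<1$ implies $s_i\|\uu_i\|^2>C^2\ge2LE^2\Delta_i^*\ge\|\bb_i\|^2$, the
last step by Fact~\ref{fact-smooth}. Since $P$ is concave and $P(\bm{0})=0$, we
have $P(\g_i)\ge s_iP(\uu_i)$. Therefore, by \eqref{eq-lem} and then Jensen's
inequality,
\begin{equation}
    \label{eq-clients}
    \avg P(\g_i)\ge\avg\Big(\Phi_i+\frac{\|\g_i-\bb_i\|^2}{LE^2}\Big)
    \ge\avg\Phi_i+\frac{\|\bar\g\|^2}{LE^2}.
\end{equation}

\noindent\textbf{Averaging.} Given $\mathcal{S}_k$, the noise
$\frac1r\sum_{i\in\mathcal{S}_k}\bm{\zeta}_k^{(i)}$ is centered and has second
moment $|\mathcal{S}_k|d\sigma^2/r$, whose mean is $d\sigma^2=KC^2\rho^2$.
Expanding the square and using Fact~\ref{fact-sampling},
\begin{align*}
    \mathbb{E}\big[\|\w_{k+1}-\w^*\|^2\mid\w_k\big]
    &\le\|\w_k-\w^*\|^2-\frac{\eta E}{n}\sum_{i=1}^nP(\g_i)
    +\kappa\eta^2\|\bar\g\|^2+\eta^2KC^2\rho^2\\
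    &\le\|\w_k-\w^*\|^2-\frac{\eta E}{n}\sum_{i=1}^n\Phi_i+\eta^2KC^2\rho^2,
\end{align*}
where the second line uses \eqref{eq-clients} and $\kappa\eta LE\le1$. All terms
are integrable, since the $\g_i$ are bounded, the noise is Gaussian, and $\Phi_i$
grows at most quadratically in $\w_k$. Take expectations, sum over $0\le k<K$ and
divide by $\eta EK$ to obtain \eqref{eq-full}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-short}}
\begin{proof}
Subtracting $t^2(f_i(\w_k)-f_i^*)\ge0$ from the first line of \eqref{eq-phi}
preserves \eqref{eq-full} and turns that line into
\begin{equation}
    \label{eq-weak}
    (2-t-t^2)\big(f_i(\w_k)-f_i(\w^*)\big)-t(1+t)\Delta_i^*.
\end{equation}
The parameters of Theorem~\ref{thm-short} give $t=\rho E/\alpha\le\frac12$. Hence
$\eta LE\le\frac14$, and Theorem~\ref{thm-full} applies under either sampling
scheme. They also give $\eta EK=\gamma/(\hat CL\rho)$, so the right side of
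\eqref{eq-full} equals $\mathrm{A}$. Move the $\Delta_i^*$ terms to the right and
use $t(1+t)\le\frac32t$.
\end{proof}

\begin{remark}[\textbf{Other parameter choices}]
The appendix version \cite[Theorem 5]{das} takes $\eta=\gamma/(\hat CLEK\rho)$ with
any $K>2\gamma/(\hat CE\rho)$, that is, with $\eta L<\frac12$. Its conclusion is
\eqref{eq-full}, weakened as in \eqref{eq-weak}. Theorem~\ref{thm-full} therefore
gives it over its whole range under fixed-size sampling, the scheme for which the
original proof is valid. It also gives it under independent sampling whenever
$\kappa\eta LE\le1$. We make no claim for independent sampling with
$\kappa\eta LE>1$. That range lies outside Theorem~\ref{thm-short}, and in it the
coefficient $2-t-t^2$ is below $-4$.
\end{remark}

\section{The Lemma and the Facts used in the Proofs}
\label{app-lemma}
\begin{lemma}
\label{lem}
If $\eta L\le\frac12$, then \eqref{eq-lem} holds for every $\w_k\in\mathbb{R}^d$,
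$E\ge1$ and $i\in[n]$, with $P$ as in \eqref{eq-P}.
\end{lemma}
\begin{proof}
Put $\y_\tau:=\w_{k,\tau}^{(i)}$, $\p_\tau:=\nabla f_i(\y_\tau)$,
$h_\tau:=f_i(\y_\tau)-f_i^*$ and $\bar h:=\frac1E\sum_{\tau=0}^{E-1}h_\tau$. Then
$\uu_i=\sum_{\tau=0}^{E-1}\p_\tau$. Fact~\ref{fact-smooth} gives
$\|\p_\tau\|^2\le2Lh_\tau$ and
\begin{align*}
    \frac{\|\y_\tau-\w^*\|^2-\|\y_{\tau+1}-\w^*\|^2}{\eta}
    &=2\langle\p_\tau,\y_\tau-\w^*\rangle-\eta\|\p_\tau\|^2\\
    &\ge2(1-\eta L)h_\tau-2\Delta_i^*+\frac{\|\p_\tau-\nabla f_i(\w^*)\|^2}{L}.
\end{align*}
Average over $0\le\tau<E$. The left side telescopes, and Jensen's inequality gives
\[
    P(\uu_i)\ge2(1-\eta L)\bar h-2\Delta_i^*+\frac{\|\uu_i-\bb_i\|^2}{LE^2}.
\]
It remains to compare $2(1-\eta L)\bar h$ with the two entries of the maximum in
\eqref{eq-lem}. By convexity,
\[
    h_{\tau+1}\ge h_\tau-\eta\|\p_\tau\|^2\ge(1-2\eta L)h_\tau .
\]
As $2\eta L\le1$, Bernoulli's inequality yields $h_\tau\ge(1-2\eta L\tau)h_0$.
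Hence
\[
    2(1-\eta L)\bar h\ge2(1-\eta L)\big(1-\eta L(E-1)\big)h_0
    \ge2(1-\eta LE)h_0=(2-t)h_0 .
\]
Also, by $\eta L\le\frac12$ and Jensen's inequality,
\[
    2(1-\eta L)\bar h\ge\bar h\ge\frac{1}{2LE}\sum_{\tau=0}^{E-1}\|\p_\tau\|^2
    \ge\frac{\|\uu_i\|^2}{2LE^2}.\qedhere
\]
\end{proof}

\begin{fact}[{\cite[Theorem 2.1.5]{nesterov}}]
\label{fact-smooth}
If $\varphi$ is convex and $L$-smooth on $\mathbb{R}^d$, then for all $\bm{x},\y$,
\[
    \langle\nabla\varphi(\y),\y-\bm{x}\rangle\ge\varphi(\y)-\varphi(\bm{x})
    +\frac{1}{2L}\|\nabla\varphi(\y)-\nabla\varphi(\bm{x})\|^2 .
\]
Taking $\y$ to be a minimizer gives
$\|\nabla\varphi(\bm{x})\|^2\le2L(\varphi(\bm{x})-\min\varphi)$.
\end{fact}

\begin{fact}
\label{fact-sampling}
Let $\g_1,\dots,\g_n$ be fixed vectors with mean $\bar\g$, and put
$m:=\avg\|\g_i\|^2$. If $\mathcal{S}$ is drawn as in
Definition~\ref{def-sampling}, then $\bm{a}:=\frac1r\sum_{i\in\mathcal{S}}\g_i$
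satisfies $\mathbb{E}[\bm{a}]=\bar\g$ and
$\mathbb{E}\|\bm{a}\|^2\le m+\kappa\|\bar\g\|^2$.
\end{fact}
\begin{proof}
Each client is selected with probability $r/n$, which gives the mean. For
fixed-size sampling, the bound is Jensen's inequality. For independent sampling,
variances add, so
\[
    \mathbb{E}\|\bm{a}\|^2
    =\|\bar\g\|^2+\frac{1}{r^2}\cdot\frac rn\Big(1-\frac rn\Big)nm
    =\|\bar\g\|^2+\kappa m\le m+\kappa\|\bar\g\|^2,
\]
because $\kappa\le1$ and $\|\bar\g\|^2\le m$.
\end{proof}

\end{document}
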